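\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}
\def\RB{\mathbb{R}}
\def\FB{\mathbb{F}}
\def\GB{\mathbb{G}}
\def\HB{\mathbb{H}}
\def\FC{\mathcal{F}}
\def\GC{\mathcal{G}}
\def\HC{\mathcal{H}}
\def\LC{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Short-horizon speculators and predictive mean-field prices:\\ a unique equilibrium and its bridge limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive a predictive mean-field price equation from a Kyle-type market in which the value $L$ of an asset is announced at time $T$ and every informed speculator must resell after a time $\delta$. The law of $L$ may be Gaussian or any law with bounded support. Signals are exact, or have noise variance bounded above and away from zero. The speculators pay quadratic costs and use strategies that are affine in their signals, which is no restriction when the signals are binary. We prove the following.\\
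(i) For all parameter values there is exactly one equilibrium in law, even if sunspots are allowed.\\
(ii) For fixed $\delta$ and fixed costs, the price is almost uninformative long before $T$.\\
(iii) If the cost is proportional to $\delta$ and $\delta\to0$, the price converges on $(0,T]$ to an explicit process ending at $L$. Its speed is set by the \emph{largest} informational advantage that a speculator could have after any order history, however unlikely.\\
For a Gaussian value and exact signals the limit is a Brownian bridge, possibly after a delay or an initial jump. If the support of $L$ has a gap, the limit price reveals $L$ at once.
\end{abstract}

\section{Introduction}

\O ksendal and Sulem \cite{OS} proposed to describe the price $Y$ in an insider influenced market by a \emph{predictive mean-field equation}. This is a backward stochastic differential equation whose driver contains a forecast of $Y(t+\delta)$, and whose solution is frozen at a value $L$ from time $T$ on (see also \cite{PY}). They motivated it by the Brownian bridge in the equilibrium of Kyle \cite{K} and Back \cite{B}, but the equation itself was postulated. Which market produces such an equation, and what does it have to do with the bridge?

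We answer these questions for a market whose informed speculators cannot wait for the announcement of $L$. Each must resell after a time $\delta$, and so trades on a forecast of $Y(t+\delta)$. Her information is valuable only if her successors trade on theirs. Beliefs therefore reinforce each other, and it is not obvious that the price is determined at all. Under the assumptions of Section \ref{s2} (quadratic costs, strategies affine in the signal, and a condition on $L$ that covers all bounded and all Gaussian values) we obtain three results.

(i) There is a unique equilibrium in law, for every $T$, every $\delta$ and every level of costs (Theorem \ref{thmEU}).

(ii) For fixed $\delta$ and costs, the variance of the price at time $t$ decays faster than any exponential in $T-t$ (Theorem \ref{thmfar}).

(iii) Suppose that holding $\theta$ shares costs $\theta^2/(2\kappa)$ per unit of time, and let $\delta\to0$. Then the price at time $t\in(0,T)$ converges to $E[L\mid sL+W(s)]$, where $W$ is an independent Brownian motion and the precision $s$ is the deterministic number
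\begin{equation}\label{intro}
S^0(t)=\inf\Big\{s\ge0:\ \kappa^2\int_s^\infty \sup_{x\in\RB}a(r,x)^2\,dr\le T-t\Big\}
\end{equation}
(Theorem \ref{thmlim}). Here $a(r,x)$ measures the informational advantage of a speculator when the public has observed $rL+W(r)=x$. For exact signals it is the posterior variance of $L$.

The supremum in \eqref{intro} is the main point. A formal expansion in $\delta$ gives the trading intensity $1/(\kappa a)$, evaluated at the current state. In general this is the wrong limit: expectations about improbable states set the pace in all states. For example, let $L$ be uniform on $[0,1]$. Then the limit price does not move before time $T-\kappa^2/2$. If an arbitrarily short interior interval is removed from the support, the limit price equals $L$ at every positive time.

The closest earlier work is on short-term trading in discrete time. Dow and Gorton \cite{DG} introduced arbitrage chains and showed that informed traders with limited horizons wait until the event is near. Result (ii) is a counterpart of this for our class of priors. The market structure, with successive informed cohorts and competitive market makers, follows the Gaussian model of Vives \cite{V}. Related short-horizon models can have several equilibria \cite{FSS,CV}. In continuous time, Qiao and Zhang \cite{QZ} prove uniqueness on short time intervals for an insider with bounded trading rates, and Armilio, Campi and \c{C}etin \cite{ACC} construct a Gaussian equilibrium with many small insiders and quadratic costs. In both papers the insiders hold until $T$. We know of no earlier result like (i) or (iii) for short-horizon traders and general bounded priors.

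Several ingredients are borrowed. Describing informed trade by an intensity multiplying $L-Y(t)$ is the approach of \cite{K,ABO}. The posterior process is Eldan's stochastic localization \cite{E}, and prices of the form $E[L\mid sL+W(s)]$ with an exogenous precision appear in \cite{BHM}. Our comparison principle adapts the translation argument of Frankel and Pauzner \cite{FP} and the sliding method of \cite{BN}. The use of barriers built on a moving front is in the spirit of \cite{BS}.

\section{Formulation of the problem}\label{s2}

Fix constants $T,\delta,k>0$. The value $L$ has a law $\mu$ which is not a point mass and has all exponential moments. Let $\GB=\{\GC_t\}$ be the public information, not counting the announcement of $L$ at time $T$. Competitive market makers set the price
\begin{equation}\label{price}
Y(t)=E[L\mid\GC_t]\ \text{ for } t<T,\qquad Y(t)=L\ \text{ for } t\in[T,T+\delta].
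\end{equation}

At each time $t<T$ a cohort of small speculators and noise traders arrives, and at time $t+\delta$ it reverses its orders. The reversed orders repeat past public orders and carry no information. A speculator sees $\GC_t$ and a signal $\xi$ with
$$E[\xi\mid L]=L,\qquad \Var(\xi\mid L)=\nu(L).$$
Given $L$, her signal is independent of everything else. She chooses a position $\theta$, affine in $\xi$ with $\GC_t$-measurable coefficients, to maximize
$$E\Big[\theta\,\big(Y(t+\delta)-Y(t)\big)-\frac{\theta^2}{2k}\ \Big|\ \GC_t\Big].$$
Thus $\theta/k$ is the linear regression of the price change on $\xi$. By \eqref{price} we have $\Cov(\xi,Y(t+\delta)\mid\GC_t)=\Var(Y(t+\delta)\mid\GC_t)$. Hence $\theta=\beta(t)(\xi-Y(t))$, where
\begin{equation}\label{beta}
\beta(t)=k\,\frac{\Var(Y(t+\delta)\mid\GC_t)}{\Var(\xi\mid\GC_t)}\in[0,k].
\end{equation}
The signal errors average out within a cohort. With the noise trades given by a Brownian motion $B$, the flow of new orders is
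\begin{equation}\label{flow}
dQ(t)=\beta(t)(L-Y(t))\,dt+dB(t),\qquad Q(0)=0.
\end{equation}

To describe what the public learns, put
$$S(t)=\int_0^t\beta^2\,du,\qquad U(t)=\int_0^t\beta\,(dQ+\beta Y\,du)=S(t)L+\int_0^t\beta\,dB .$$
For $s\ge0$ and $x\in\RB$, let $\mu_{s,x}$ be the probability measure proportional to $e^{x\ell-s\ell^2/2}\mu(d\ell)$. Let $m(s,x)$ be its mean and $v(s,x)>0$ its variance, and define
\begin{equation}\label{psia}
\psi(s,x)=v(s,x)+\int\nu\,d\mu_{s,x},\qquad a=\frac{v^2}{\psi}\le v .
\end{equation}
Under the belief $\mu_{s,x}$, the signal has variance $\psi$, and the linear regression of $L$ on the signal has variance $a$.

\begin{definition}\label{defeq}
An equilibrium consists of a probability space with filtrations $\GB\subseteq\FB$ satisfying the usual conditions, an $\FC_0$-measurable $L$ with law $\mu$, an $\FB$-Brownian motion $B$, and a $\GB$-progressive $\beta$ with values in $[0,k]$, such that
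\begin{itemize}
\item $Q$ is $\GB$-adapted, and the law of $L$ given $\GC_t$ is $\mu_{S(t),U(t)}$ for $t\le T$;
\item \eqref{beta} holds $dt\times P$-a.e., with $\Var(\xi\mid\GC_t)=\psi(S(t),U(t))$.
\end{itemize}
\end{definition}
The first condition is Bayes' formula for a public that learns about $L$ only from the orders. We do not assume that $\beta$ is Markovian, and $\GB$ may contain extraneous randomness (sunspots). The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] There is a constant $D$ with $v\le D^2$ and $|v_x|\le Dv$ on $[0,\infty)\times\RB$.
\item[(A2)] Either $\nu\equiv0$, or $\nu_0\le\nu\le\nu_1$ for constants $0<\nu_0\le\nu_1$.
\end{itemize}
The derivative $v_x$ is the third central moment of $\mu_{s,x}$. So (A1) holds for every bounded $L$ and every Gaussian $L$. Two examples of (A2) are:
\begin{itemize}
\item \emph{Exact signals:} $\xi=L$.
\item \emph{Binary signals:} $L$ is bounded, $c>\|L\|_\infty$, and $\xi=\pm c$ with conditional probabilities $(1\pm L/c)/2$. Every function of $\xi$ is then affine, so the speculators optimize over all strategies.
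\end{itemize}

Put $\LC=\partial_s+m\partial_x+\frac12\partial_x^2$. Differentiating under the integral sign gives
\begin{equation}\label{ident}
m_x=v,\qquad \LC m=0,\qquad \LC v=\LC\psi=-v^2 .
\end{equation}
In an equilibrium $Q$ is a $\GB$-Brownian motion by the innovation theorem, and It\^o's formula gives $dY=Z\,dQ$ on $[0,T)$, with $Z=\beta\,v(S,U)$. Let $A(t)$ be the cohort's average linear forecast of $Y(t+\delta)$, so that $k(A-Y)=\beta(L-Y)$. Then
\begin{equation}\label{pred}
\begin{cases}
dY(t)=kZ(t)\big(A(t)-Y(t)\big)dt+Z(t)\,dB(t), & t\in[0,T),\\
Y(t)=L, & t\in[T,T+\delta].
\end{cases}
\end{equation}
This is a predictive equation of the kind proposed in \cite{OS}. The differences are that $A$ is an average forecast, that $Y$ may jump at the announcement, and that $Z$ is tied to Bayesian pricing.

\paragraph{Problem} Find all equilibria, and determine how fast they bring $L$ into the price.

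\medskip
Section \ref{s3} develops the tools, and Section \ref{s4} proves existence and uniqueness. Section \ref{s5} treats large $T$ and small $\delta$. Two applications follow in Section \ref{s6}.

\section{Solution methods for the equilibrium problem}\label{s3}

\subsection{A change of time}

We take the precision $s=S(t)$ as the time variable, so that calendar time becomes the unknown.

A \emph{basis} is a probability space with filtrations $\HB\subseteq\hat\HB$ satisfying the usual conditions, an $\hat\HC_0$-measurable $L$ with law $\mu$, and an $\hat\HB$-Brownian motion $W$, such that
$$X(s)=sL+W(s)$$
is $\HB$-adapted and the law of $L$ given $\HC_s$ is $\mu_{s,X(s)}$. On the \emph{natural basis}, $\HB$ is generated by $X$.

On any basis $dX=m(s,X)ds+d\hat W$ for an $\HB$-Brownian motion $\hat W$. Since $m$ is Lipschitz in $x$, the pair $(s,X(s))$ is strong Markov in $\HB$, with generator $\LC$. Write $M(s)=m(s,X(s))$, $v(s)=v(s,X(s))$ and $\psi(s)=\psi(s,X(s))$. By \eqref{ident},
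\begin{equation}\label{dyn}
dM=v\,d\hat W,\qquad dv=-v^2ds+v_x\,d\hat W,\qquad \psi\text{ is a supermartingale}.
\end{equation}
Since $X(s)/s\to L$, we have $M(\infty)=L$ and $v(s)=E[\int_s^\infty v(r)^2dr\mid\HC_s]$.

\begin{lemma}\label{lemtc}
After enlarging the probability space, every equilibrium has the form $\GC_t=\HC_{S(t)}$, $U(t)=X(S(t))$ on some basis, where the $S(t)$ are $\HB$-stopping times and
\begin{equation}\label{Seq}
\sqrt{S'(t)}=\frac{k}{\psi(S(t))}\,E\Big[\int_{S(t)}^{S^*(t+\delta)}v(r)^2dr\ \Big|\ \HC_{S(t)}\Big]\quad\text{a.e. on }[0,T).
\end{equation}
Here $S^*=S$ on $[0,T)$ and $S^*=\infty$ on $[T,\infty)$. Conversely, every nondecreasing, absolutely continuous family of stopping times with $S(0)=0$ that solves \eqref{Seq} gives an equilibrium. In both cases $S'>0$ a.e.
\end{lemma}

\dproof
In both settings $\beta=\sqrt{S'}$ equals $kv/\psi>0$ on $[T-\delta,T)$. For $t<T-\delta$ it is a positive multiple of the conditional expectation of $\int_t^{t+\delta}\beta^2v^2du$. By induction over intervals of length $\delta$, we get $\beta>0$ a.e.

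Given an equilibrium, continue $U$ after $T$ with $\beta=k$ and an independent Brownian motion, and let the public observe only $U$ from then on. Bayes' formula remains valid. Put $\tau=S^{-1}$, $\HC_s=\GC_{\tau(s)}$, $\hat\HC_s=\FC_{\tau(s)}$ and $W(s)=\int_0^{\tau(s)}\beta\,dB$. By the Dambis--Dubins--Schwarz theorem and optional sampling this is a basis. Since $Y=M(S^*)$, condition \eqref{beta} is \eqref{Seq}.

For the converse, put $\GC_t=\HC_{S(t)}$, $\FC_t=\hat\HC_{S(t)}$ and $B(t)=\int_0^t\beta^{-1}dW(S)$, and use L\'evy's characterization and optional sampling.
\fproof

A \emph{clock} is an $\HB$-adapted, locally absolutely continuous process $\tau(s)$, $s\ge0$, with $\tau'>0$ a.e.\ and $\tau(0)$ deterministic. It gives the calendar time at which precision $s$ is reached. Define, as an optional projection,
\begin{equation}\label{Vdef}
V^\delta[\tau](s)=E\Big[\int_s^\infty v(r)^2\,\mathbf 1\{\tau(r)\wedge T\le\tau(s)+\delta\}\,dr\ \Big|\ \HC_s\Big].
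\end{equation}
This equals $v(s)$ when $\tau(s)\ge T-\delta$. We call $\tau$ \emph{$\delta$-slow} if
\begin{equation}\label{slow}
(\tau')^{-1/2}\le k\,V^\delta[\tau]/\psi\qquad ds\times P\text{-a.e. on }\{\tau<T\},
\end{equation}
and \emph{$\delta$-fast} if the reverse inequality holds. The names refer to the speed of trading. When we vary $\delta$ in these notions, $k$ and $T$ stay fixed.

An \emph{equilibrium clock} is the inverse of a solution of \eqref{Seq}, continued with slope $k^{-2}$ after it reaches $T$. It starts at $0$ and is both $\delta$-slow and $\delta$-fast.

\subsection{A comparison principle}

For two clocks put $\Delta=\tau_2\wedge T-\tau_1\wedge T$. Let $\eta\ge0$, and suppose that on some event in $\HC_s$ we have $\tau_1(s),\tau_2(s)<T$ and, a.s., $\Delta(r)\le\Delta(s)+\eta$ for all $r\ge s$. There, for any $\delta_1\ge0$, the inequality $\tau_1(r)\wedge T\le\tau_1(s)+\delta_1$ implies $\tau_2(r)\wedge T\le\tau_2(s)+\delta_1+\eta$. Hence, on that event,
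\begin{equation}\label{slide}
V^{\delta_1+\eta}[\tau_2](s)\ge V^{\delta_1}[\tau_1](s).
\end{equation}

\begin{theorem}(Comparison principle)\label{thmcomp}
Let $\delta_1<\delta_2$. If $\tau_1$ is $\delta_1$-slow, $\tau_2$ is $\delta_2$-fast and $\tau_2(0)\le\tau_1(0)$, then $\tau_2\wedge T\le\tau_1\wedge T$ a.s.
\end{theorem}

\dproof
Let $\bar\Delta$ be the essential supremum of $\sup_s\Delta(s)$, which is finite. Suppose that $\bar\Delta>0$, and put $\eta=\min(\bar\Delta,\delta_2-\delta_1)$. On $\{\Delta(s)>\bar\Delta-\eta\}$ we have $\tau_1(s)<T$. If $\tau_2(s)\ge T$ there, then $\Delta'(s)\le0$. Otherwise \eqref{slide} gives $V^{\delta_2}[\tau_2](s)\ge V^{\delta_1}[\tau_1](s)$, so that $\tau_2'(s)\le\tau_1'(s)$.

Thus $\Delta'\le0$ a.e.\ on $\{\Delta>\bar\Delta-\eta\}$. Since $\Delta(0)\le0$, it follows that $\Delta\le\bar\Delta-\eta$ at all times. This contradicts the definition of $\bar\Delta$.
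\fproof

\section{Existence and uniqueness of the equilibrium}\label{s4}

\begin{theorem}(Existence and uniqueness)\label{thmEU}
Assume (A1) and (A2), and let $T,\delta,k>0$. On every basis, \eqref{Seq} has exactly one solution $S$ on $[0,T]$, and it is the same functional of $X$ on all bases. Consequently an equilibrium exists, and the law of $(L,S,Y)$ is the same in all equilibria. For fixed $k$ and $T$, the precision $S(t)$ is a.s.\ nondecreasing in $\delta$.
\end{theorem}

\dproof
\emph{Step 1: Existence.} We define non-anticipating Borel functionals $\tau_n$ of the path of $X$, starting with $\tau_0(s)=s/k^2$. Let $\mathbb E_s$ denote integration over the continuation of the path from $(s,X(s))$ as a diffusion with generator $\LC$. Given $\tau_n$ with $\tau_n'\ge k^{-2}$, put
$$F_n(s,t)=\mathbb E_s\int_s^\infty v(r)^2\,\mathbf 1\{\tau_n(r)\wedge T\le t+\delta\}\,dr\le\psi(s),$$
and solve, path by path,
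$$\tau_{n+1}'(s)=k^{-2}\max\Big\{\frac{F_n(s,\tau_{n+1}(s))}{\psi(s)},\frac1{n+1}\Big\}^{-2},\qquad\tau_{n+1}(0)=0 .$$
The function $F_n(s,\cdot)$ is nondecreasing, $k^2D^4$-Lipschitz on $(-\infty,T-\delta)$, and constant on $[T-\delta,\infty)$. The right side of the equation lies between $k^{-2}$ and $(n+1)^2k^{-2}$, so a solution crosses $T-\delta$ at most once. Hence there is a unique solution.

We have $\tau_1=\tau_0$. If $\tau_n\ge\tau_{n-1}$, then $F_n\le F_{n-1}$. Since the right side is nonincreasing in the unknown, this gives $\tau_{n+1}\ge\tau_n$. So the stopping times $S_n(t)=\tau_n^{-1}(t)$ decrease to stopping times $S(t)$. By the strong Markov property,
$$F_n(S_{n+1}(t),t)=E\Big[\int_{S_{n+1}(t)}^{S_n^*(t+\delta)}v(r)^2dr\ \Big|\ \HC_{S_{n+1}(t)}\Big].$$
The integrals converge in $L^1$, being dominated by $\int_0^\infty v^2dr$, and the $\sigma$-algebras decrease to $\HC_{S(t)}$. So the bounded variables $\sqrt{S_{n+1}'(t)}$ converge in $dt\times P$-measure to the right side of \eqref{Seq}. Integrating their squares in $t$ shows that $S$ solves \eqref{Seq}.

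\medskip
\emph{Step 2: An estimate for all equilibria.} Put $T_j=T-j\delta$. We claim that for $j\ge1$ and $t'\in(T_{j+1},T_j)$ there is a constant $\Lambda$ such that every equilibrium clock satisfies
\begin{equation}\label{harnack}
V^{\delta-\eta}[\tau]\ge(1-\Lambda\eta)V^\delta[\tau]\quad\text{a.e. on }\{t'\le\tau<T_j\},\qquad 0\le\eta\le\delta .
\end{equation}
We work in calendar time $t\ge0$. Write $E_t=E[\,\cdot\mid\GC_t]$, $\Sigma_t=v(S(t))$ and $V_t=\Var(Y(t+\delta)\mid\GC_t)$, and let $\asymp$ mean equality up to deterministic positive factors.

By \eqref{dyn}, (A1) and $\beta\le k$, the process $\Sigma$ solves a linear equation with bounded coefficients. So for every $p$ we have $E_t\Sigma_u^p\asymp\Sigma_t^p$, uniformly in $t\le u\le T$. By (A2), $Z=kV\Sigma/\psi\asymp V\Sigma^\iota$, where $\iota=0$ if $\nu\equiv0$ and $\iota=1$ otherwise. In particular $Z^2\le CV$.

Put $p_0=1$ and $p_j=2(p_{j-1}+\iota)$. We show by induction that
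\begin{equation}\label{twosided}
V\le C\Sigma^{p_j}\ \text{ on }[T_{j+1},T_j),\qquad V\ge c(t')\Sigma^{p_j}\ \text{ on }[t',T_j),
\end{equation}
with $c(t')>0$ for each $t'>T_{j+1}$. For $j=0$ we have $V=\Sigma$. For $j\ge1$ and $t\in[T_{j+1},T_j)$,
$$V_t=\int_t^{T_j}E_tZ(u)^2du+\int_{T_j}^{t+\delta}E_tZ(u)^2du .$$
By the induction hypothesis the second integrand is at most $C\Sigma_t^{p_j}$. For $t\ge t'$ it is at least $c\Sigma_t^{p_j}$ on the right half of $[T_j,t'+\delta]$, which gives the lower bound. The first integrand is at most $CE_tV_u$. So Gronwall's lemma, applied to $u\mapsto E_tV_u$ on $[t,T_j)$, gives the upper bound.

For $t\in[t',T_j)$, both integrands are now at most $C\Sigma_t^{p_j}\le\Lambda V_t$. This proves \eqref{harnack}.

\medskip
\emph{Step 3: Uniqueness.} Let $\tau_1,\tau_2$ be two equilibrium clocks on one basis, and let $\Delta=\tau_2\wedge T-\tau_1\wedge T$. We show by induction on $j\ge1$ that
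\begin{equation}\label{noninc}
\Delta^+\text{ is nonincreasing on }\{s:\tau_1(s)\ge T_j\}.
\end{equation}
We always have $\Delta'\le0$ where $\tau_2\ge T$. Where $T_1\le\tau_1<\tau_2<T$, both clocks have slope $(\psi/kv)^2$. This proves the case $j=1$.

Assume \eqref{noninc} for some $j$. Fix $t'\in(T_{j+1},T_j)$, $s_0\ge0$ and $d\ge0$, and work on the event $\{\tau_1(s_0)\ge t',\ \Delta(s_0)\le d\}\in\HC_{s_0}$. Let $\bar\Delta$ be the essential supremum of $\sup_{s\ge s_0}\Delta(s)$ on this event, and suppose that $\bar\Delta>d$. Put
$$\eta(s)=\bar\Delta-\Delta(s),\qquad \eta_0=\min\{\bar\Delta-d,\ \delta,\ 1/(2\Lambda)\}\le\eta(s_0).$$
Consider $s\ge s_0$ with $\eta(s)<\eta_0$, $\tau_1(s)<T_j$ and $\tau_2(s)<T$. Apply \eqref{slide} and \eqref{harnack} with rational values of $\eta$ decreasing to $\eta(s)$. This gives $V^\delta[\tau_2]\ge(1-\Lambda\eta(s))V^\delta[\tau_1]$, and therefore
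$$-\eta'=\Delta'\le\big((1-\Lambda\eta)^{-2}-1\big)\tau_1'\le6\Lambda\,\eta\,\tau_1'\qquad\text{a.e.}$$
By Gronwall's lemma, $\eta\ge\eta_0e^{-6\Lambda\delta}$ until $\tau_1$ reaches $T_j$. By \eqref{noninc} this bound persists afterwards, which contradicts the definition of $\bar\Delta$. So $\bar\Delta\le d$. Taking rational $t',s_0,d$ and using continuity, we get \eqref{noninc} for $j+1$.

Once $T_j\le0$, \eqref{noninc} gives $\Delta\le0$, and by symmetry $\Delta=0$. Uniqueness in law follows from Step 1 and Lemma \ref{lemtc}. Monotonicity in $\delta$ follows from Theorem \ref{thmcomp}.
\fproof

\section{The speed of price discovery}\label{s5}

By Theorem \ref{thmEU} we may realize all equilibria on the natural basis.

\subsection{A distant announcement}

\begin{theorem}(Distant information stays out of the price)\label{thmfar}
Assume (A1) and (A2), and fix $k,\delta>0$. For every $c>0$ there is a constant $C$, independent of $T$, such that
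$$\Var Y(t)\le Ce^{-c(T-t)},\qquad 0\le t<T .$$
\end{theorem}

\dproof
For $0<\eps\le1$ put $F(h)=2k\eps\log(1+e^{h/\eps})$. Then
\begin{equation}\label{soft}
2kh\le F(h)\le2k\eps e^{h/\eps},\qquad 0<F'\le\min(2k,F/\eps),\qquad FF''\le4k^2 .
\end{equation}
Define a clock by $\sigma(0)=0$ and
$$\sigma'=\psi^2/f^2,\qquad f=F(h),\qquad h(s)=v(s)-c\eps\,(T-2\delta-\sigma(s)).$$
This equation has a unique global solution, because $h\ge-c\eps T$. By \eqref{dyn} and (A1),
\begin{equation}\label{dh}
dh=c\eps\,d\sigma-v^2ds+v_x\,d\hat W,\qquad v^2ds\le f^2d\sigma,\qquad v_x^2\,ds\le D^2f^2d\sigma .
\end{equation}

We claim that $\sigma$ is $2\delta$-fast for small $\eps$. That is, $kV\le f(s)$ for $V=V^{2\delta}[\sigma](s)$. If $\sigma(s)\ge T-2\delta$, then $h(s)\ge v(s)$ and the claim is clear. Otherwise
$$V=E\Big[\int_s^\zeta v^2dr\ \Big|\ \HC_s\Big],\qquad \zeta=\inf\{r:\sigma(r)>\sigma(s)+2\delta\}\le\infty .$$
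The constants $C_1,C_2,C_3$ below do not depend on $\eps$ or $T$.

By \eqref{soft} and \eqref{dh}, the drift of $f^2$ is at most $(2c+8k^2D^2)f^2d\sigma$. Hence
\begin{equation}\label{b1}
V\le E\Big[\int_s^\zeta f^2d\sigma\ \Big|\ \HC_s\Big]\le C_1f(s)^2 .
\end{equation}
Next, the drift of $(h^-)^2$ is at most $\mathbf 1_{\{h<0\}}(2h^-+D^2)f^2d\sigma\le C_2\eps^2d\sigma$. So if $h(s)\ge0$, then $E[h^-(\zeta\wedge n)\mid\HC_s]\le\eps\sqrt{2\delta C_2}$ for all $n\ge s$. Integrate \eqref{dh} up to $\zeta\wedge n$ and let $n\to\infty$. This gives
\begin{equation}\label{b2}
kV\le kh(s)+C_3\eps\le\tfrac12f(s)+C_3\eps\qquad\text{if }h(s)\ge0 .
\end{equation}
Fix $\eps$ so small that $\max\{F(0),2C_3\eps\}\le1/(kC_1)$. The claim follows from \eqref{b1} if $f(s)\le1/(kC_1)$, and from \eqref{b2} otherwise.

By Theorem \ref{thmcomp}, the equilibrium clock satisfies $\tau\wedge T\ge\sigma\wedge T$. So for $t<T$,
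\begin{align*}
\Var Y(t)=E\int_0^\infty v^2\,\mathbf 1\{\tau\le t\}\,ds&\le E\int_0^\infty f^2\,\mathbf 1\{\sigma\le t\}\,d\sigma\\
&\le4k^2\eps^2e^{2D^2/\eps}\int_0^te^{-2c(T-2\delta-u)}du ,
\end{align*}
which is at most $Ce^{-c(T-t)}$.
\fproof

\subsection{A short horizon}

We now let the cost be proportional to the holding period, so that $k=\kappa/\delta$ for a fixed $\kappa>0$. Denote the equilibrium by $S^\delta,\tau^\delta,Y^\delta$, and put
$$\bar v(s)=\sup_xv(s,x),\qquad\bar a(s)=\sup_xa(s,x),\qquad R(s)=\int_s^\infty\bar a(r)^2dr .$$
The function $\bar a$ is lower semicontinuous, bounded, and locally bounded away from zero. Thus either $R\equiv\infty$, or $R$ decreases continuously and strictly to $0$.

\begin{theorem}(The short-horizon limit)\label{thmlim}
Assume (A1) and (A2), fix $\kappa,T>0$, and let $k=\kappa/\delta$. Define
$$S^0(t)=\inf\{s\ge0:\kappa^2R(s)\le T-t\},\qquad Y^0(t)=M(S^0(t)),\qquad 0<t\le T,$$
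with $\inf\emptyset=\infty$ and $M(\infty)=L$. As $\delta\to0$, we have $S^\delta(t)\to S^0(t)$ in probability for each $t\in(0,T)$, and
$$\sup_{t_0\le t\le T}|Y^\delta(t)-Y^0(t)|\to0\quad\text{in probability, for each }t_0\in(0,T).$$
\end{theorem}

We shall trap $\tau^\delta$ between a fast and a slow clock. The fast one is deterministic and rests on the following estimate.

\begin{lemma}\label{lemvar}
There is a constant $C_0\ge1$ with the following property. Let $0\le s<r\le\infty$ and $\omega=(r-s)\bar v(s)$. Then
$$\frac1{\psi(s)}E\Big[\int_s^rv^2du\ \Big|\ \HC_s\Big]\le\frac{C_0}{\bar a(s)}\int_s^r\bar a^2du .$$
If $\omega<1$, then $C_0$ may be replaced by $(1-\omega)^{-2}$.
\end{lemma}

\dproof
First, $\bar v$ is nonincreasing. Indeed, given $u>s$ and $x'$, choose $x$ with $x+(u-s)m(s,x)=x'$. Then $\mu_{u,x'}$ arises from $\mu_{s,x}$ through a weight that is a decreasing function of $(\ell-m(s,x))^2$. Such a weight cannot increase the mean of $(\ell-m(s,x))^2$, so $v(u,x')\le v(s,x)$.

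Now start the diffusion at $(s,x)$. By \eqref{dyn}, $Ev(u)\ge v(s,x)(1-(u-s)\bar v(s))$. By the Cauchy--Schwarz inequality, $\bar a(u)\ge(Ev(u))^2/E\psi(u)\ge(Ev(u))^2/\psi(s,x)$. Taking the supremum over $x$ gives
\begin{equation}\label{areg}
\bar a(u)\ge\bar a(s)\big(1-(u-s)\bar v(s)\big)^2\qquad\text{if }0\le(u-s)\bar v(s)\le1 .
\end{equation}
Since $v^2\le\bar a\psi$ and $\psi$ is a supermartingale, the left side in the lemma is at most $\int_s^r\bar a\,du$. Together with \eqref{areg}, this proves the bound for $\omega<1$.

If $\omega\ge1/2$, then \eqref{areg} gives $\int_s^r\bar a^2du\ge\bar a(s)^2/(32\bar v(s))$. The left side in the lemma is at most $v(s)/\psi(s)\le C_\nu\bar a(s)/\bar v(s)$, where $C_\nu=1$ if $\nu\equiv0$ and $C_\nu=\nu_1/\nu_0$ otherwise. So $C_0=32C_\nu$ works in all cases.
\fproof

\begin{proposition}\label{propfast}
Suppose that $R$ is finite, and let $s_1,\eta>0$. For all small $\delta$ we have $\tau^\delta(s_1)\ge T-\kappa^2R(s_1)-\eta$ a.s.
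\end{proposition}

\dproof
Choose $q>1$, $s_2>s_1$ and a continuous function $w\ge q^2\kappa$, equal to $C_0q^2\kappa$ on $[s_2,\infty)$, such that the clock
$$\sigma(s)=T-\int_s^\infty w^2\bar a^2du$$
satisfies $\sigma(s_1)\ge T-\kappa^2R(s_1)-\eta$ and $\sigma(0)\le0$. The first condition is met by taking $q$ near $1$, $s_2$ large, and $w=q^2\kappa$ on $[s_1,s_2-1]$. The second is met by making $w$ large on part of $[0,s_1]$.

Given $s$, let $r=\sup\{u:\sigma(u)\le\sigma(s)+q\delta\}\le\infty$. Then $\int_s^rw^2\bar a^2du\le q\delta$. If $s\ge s_2$, Lemma \ref{lemvar} gives
$$\frac{k\,V^{q\delta}[\sigma](s)}{\psi(s)}\le\frac{C_0\,q\kappa}{w(s)^2\,\bar a(s)}\le\frac1{w(s)\bar a(s)} .$$
For $s\le s_2$ we have $r-s=O(\delta)$ uniformly. So the same inequalities hold for small $\delta$ with $1+o(1)$ in place of $C_0$. Since $\sigma'=w^2\bar a^2$ a.e., the clock $\sigma$ is $q\delta$-fast, and Theorem \ref{thmcomp} applies.
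\fproof

The opposite bound is harder. We let trading be active only behind a curved front in the $(s,x)$-plane. The tip of the front follows a curve on which $a$ is nearly maximal, and moves at the speed that is sustainable there. Away from the tip, the noise in $X$ produces rare bursts of trading, and the prospect of these bursts sustains trading even where $a$ is small.

\begin{proposition}\label{propslow}
Let $s_1,\eta>0$ and $(T-\kappa^2R(s_1))^+<t_1<T$. For all small $\delta$,
$$P\big(\tau^\delta(s_1)\wedge T\le t_1+3\eta\big)\ge1-\eta .$$
\end{proposition}

\dproof
\emph{Step 1: The front.} There are $q\in(0,1)$, $s_2>s_1$ and a smooth function $\gamma$ on $[0,\infty)$ such that, with $b=q^2\kappa\,a$,
$$T':=t_1+\int_{s_1}^{s_2}b(r,\gamma(r))^2dr>T .$$
To see this, approximate $\bar a$ from below by a maximum over finitely many values of $x$, choose a measurable maximizer, and mollify it.

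Put $d(s,x)=|x-\gamma(s)|$. Choose $\eps\in(0,1]$ so small that $\eps\gamma(0)^4<\eta$ and that the event
$$\Omega_0=\Big\{\sup_{s\le s_1}\eps\,d(s,X(s))^4<\eta\Big\}$$
has probability at least $1-\eta$. Define
$$\Theta(s,x)=t_1+\int_{s_1}^sb(r,\gamma(r))^2dr+\eps\,d(s,x)^4,\qquad K=\{\Theta\le T'\}.$$
The set $K\subseteq[0,s_2]\times\RB$ is compact. On it, $b$ and $v$ are Lipschitz and bounded away from zero, and
$$|\Theta_x|=4\eps d^3,\qquad\LC\Theta=b(s,\gamma(s))^2+O(d^2).$$

\medskip
\emph{Step 2: Cutoff functions.} Fix a smooth $\chi:\RB\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. For $p_*=(s_*,x_*)\in K$ and $\rho>0$ with $d(p_*)\le\rho\le1+\max_Kd$, put
$$\varphi(s,x)=\chi\Big(\frac{s-s_*}\rho\Big)\,\chi\Big(\frac{x-\gamma(s)-x_*+\gamma(s_*)}\rho\Big).$$
On the support of $\varphi$ in $K$ we have $d\le2\rho$, and both $(s,x)$ and $(s,\gamma(s))$ lie within $C\rho$ of $p_*$. Also $|\varphi_x|\le C/\rho$ and $|\LC\varphi|\le C/\rho^2$. Hence there is a constant $N$, independent of $p_*$, $\rho$ and $\delta$, such that
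\begin{equation}\label{cut}
\varphi\,\LC\Theta+\Theta_x\varphi_x-h\,\LC\varphi\le(1+N\rho)\frac{b(p_*)^2}{v(p_*)^2}\,v^2\quad\text{on }K,\text{ for all }h\in[0,2\rho^4].
\end{equation}

\medskip
\emph{Step 3: The clock.} Let $\lambda\in(0,1)$ be the positive root of $\lambda=1-e^{-2\lambda}$. Put
$$\Phi(y)=y^2\ \text{ for }0\le y\le1,\qquad\Phi(y)=y\sqrt{2y-1}\ \text{ for }y\ge1 .$$
Then $\Phi$ is convex, it grows like $y^{3/2}$, and
\begin{equation}\label{Phi}
2y-1\le\Phi(y)\le y^2 .
\end{equation}
Let $\delta'=q\delta$. Evaluating functions at $(s,X(s))$, define $\sigma$ by $\sigma(0)=t_1+\eta$ and
\begin{equation}\label{clock}
\sigma'=\beta^{-2},\qquad\beta=\frac{\sqrt{\Phi(y)}}{b\,(1+Nd)},\qquad y=\frac{\lambda h}{\delta'},\qquad h=\sigma-\Theta .
\end{equation}
For the rest of this proof, $\beta$ denotes this trial intensity.

We have $h(0)>0$, and \eqref{clock} has a unique solution as long as $h>0$. Suppose that $h$ first tends to $0$ at a finite time $s'$. The path $s\mapsto\Theta(s,X(s))$ is locally $\frac25$-H\"older, so for $s<s'$ both $h(s)$ and $\sigma(s')-\sigma(s)$ are at most $C(s'-s)^{2/5}$. The first bound gives $\sigma'(s)\ge c(s'-s)^{-4/5}$ near $s'$, which contradicts the second. So $\sigma$ is a clock with $\sigma>\Theta$. In particular $\sigma(s_2)>T'$, and $(s,X(s))\in K$ as long as $\sigma(s)\le T'$.

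On $\Omega_0$ and for $s\le s_1$, the inequality $\sigma(s)\ge t_1+2\eta$ implies $y\ge\lambda\eta/\delta'$, and then $\sigma'\le C/\Phi(\lambda\eta/\delta')$. Hence $\sigma(s_1)\le t_1+3\eta$ on $\Omega_0$ for small $\delta$. By Theorem \ref{thmcomp}, it remains to prove that $\sigma$ is $\delta'$-slow for small $\delta$.

\medskip
\emph{Step 4: Rescaling.} Let $\delta'<T'-T$. Start the Markov process $(s,X,\sigma)$ at $(p,t)$, where $p\in K$ and $\Theta(p)<t<T$. For $u\in[0,1]$, let $p_u,h_u,y_u,\beta_u$ be the values of $(s,X),h,y,\beta$ at the moment when $\sigma=t+\delta'u$. Then $p_u\in K$ and $ds=\delta'\beta_u^2du$. Moreover,
\begin{equation}\label{dy}
dy_u=\lambda(1-\beta_u^2\LC\Theta)\,du+\text{martingale},\qquad d\langle y\rangle_u=\frac{\lambda^2}{\delta'}\Theta_x^2\beta_u^2\,du .
\end{equation}
For fixed $\delta$, the stochastic integrals here and below are integrals of bounded processes against $\hat W$ over part of $[0,s_2]$, so they are true martingales. Put
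$$g(u)=\frac{b(p)^2}{v(p)^2}\,E\int_0^uv(p_r)^2\beta_r^2\,dr .$$
At the starting point, $kV^{\delta'}[\sigma]/\psi\ge k\delta'a\,g(1)/b^2=g(1)/(qb)$. So it suffices to show that, for small $\delta$ and all starting points,
\begin{equation}\label{goal}
g(1)\ge\frac{q\sqrt{\Phi(y_0)}}{1+Nd(p)} .
\end{equation}
Suppose that \eqref{goal} fails along a sequence $\delta\to0$ and a sequence of starting points.

\medskip
\emph{Step 5: Compactness.} On $K$ we have $\beta^2\asymp\Phi(y)$, uniformly in $\delta$. So \eqref{dy} and Jensen's inequality give
$$Ey_u\ge y_0+\lambda u-Cg(1),\qquad g(1)\ge c\int_0^1\Phi(Ey_u)\,du .$$
Either $Cg(1)\ge\frac12(y_0+\lambda/2)$, or $Ey_u\ge\frac12(y_0+\lambda/2)$ for all $u\ge\frac12$. In both cases $g(1)\ge c'(1+y_0)$.

Now $\sqrt{\Phi(y)}/(1+y)$ tends to $0$ as $y\to0$ and as $y\to\infty$. Since \eqref{goal} fails, we may pass to a subsequence along which
$$y_0\to y_*\in(0,\infty),\qquad p\to p_*\in K,\qquad g(1)\text{ is bounded}.$$
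The expected gain in precision over $u\in[0,1]$ is then $O(\delta)$. Therefore $\sup_u|p_u-p_*|\to0$ in probability. By \eqref{Phi} and $q<1$, we reach a contradiction once we prove that
\begin{equation}\label{goal2}
(1+Nd(p_*))\liminf g(1)\ge y_* .
\end{equation}

Fix $\rho$ and $\varphi$ as in Step 2. The integral term in $\Theta$ increases with $s$, so $h_u\le h_0+\delta'+\eps d(p)^4$. This is at most $2\rho^4$ far along the sequence. By It\^o's formula,
$$E[y_u\varphi(p_u)]=y_0\varphi(p)+\lambda E\int_0^u\big\{\varphi-\beta^2(\varphi\,\LC\Theta+\Theta_x\varphi_x-h\,\LC\varphi)\big\}dr .$$
Using \eqref{cut} we get, uniformly in $u\in[0,1]$,
\begin{equation}\label{key}
E[y_u\varphi(p_u)]\ge y_*+\lambda u-\lambda(1+N\rho)\,g(u)-o(1).
\end{equation}

\medskip
\emph{Step 6: At the tip, $d(p_*)=0$.} Here $\rho$ may be taken arbitrarily small. Far along the sequence, on the support of $\varphi$,
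$$\frac{b(p)^2}{v(p)^2}\,v^2\beta^2\ge(1-C\rho)\,\Phi(y).$$
By \eqref{Phi}, $\Phi(y)\varphi\ge2y\varphi-1$. Since $g$ is bounded, \eqref{key} gives
$$g'(u)\ge(1-C\rho)\big(2E[y_u\varphi(p_u)]-1\big)\ge2y_*-1-2\lambda\,(g(u)-u)-C'\rho-o(1).$$
This is a linear differential inequality for $g(u)-u$, with $g(0)=0$. Solving it, we find
$$g(1)-1\ge(y_*-1)\,\frac{1-e^{-2\lambda}}{\lambda}-C'\rho-o(1).$$
The fraction equals $1$ by the choice of $\lambda$. Letting $\delta\to0$ and then $\rho\to0$ gives \eqref{goal2}.

\medskip
\emph{Step 7: Away from the tip, $d(p_*)>0$.} Apply It\^o's formula to $e^{-y_u}$. By \eqref{dy},
$$\frac{\lambda^2}{2\delta'}\,E\int_0^1e^{-y_u}\,\Theta_x(p_u)^2\beta_u^2\,du\le1+\lambda+Cg(1).$$
The right side is bounded, and $\Theta_x(p_*)\ne0$. Hence $e^{-y_u}\Phi(y_u)\to0$ in $du\times P$-measure. Also $E\int_0^1\Phi(y_u)du$ is bounded and $\Phi$ is superlinear, so the $y_u$ are uniformly integrable under $du\times P$. It follows that $E\int_0^1y_u\,du\to0$.

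Now integrate \eqref{key} over $u$, with $\rho=d(p_*)$, and use $g(u)\le g(1)$. We obtain
$$\lambda(1+Nd(p_*))\liminf g(1)\ge y_* .$$
Since $\lambda<1$, this implies \eqref{goal2}.
\fproof

\noindent{Proof of Theorem \ref{thmlim}.}\quad
By Propositions \ref{propfast} and \ref{propslow}, for every $s>0$,
$$\tau^\delta(s)\wedge T\to(T-\kappa^2R(s))^+\quad\text{in probability}.$$
Let $0<t<T$. This limit is less than $t$ if $s<S^0(t)$, and greater than $t$ if $s>S^0(t)$. Hence $S^\delta(t)\to S^0(t)$ in probability.

Regard $(S^\delta)^*$ and $S^0$ as maps from $[t_0,T]$ into the compact space $[0,\infty]$. They are nondecreasing and equal $\infty$ at $T$, and $S^0$ is continuous. So the convergence is uniform, in probability. Finally, $Y^\delta=M((S^\delta)^*)$, and $M$ has continuous paths on $[0,\infty]$.
\fproof

\section{Applications}\label{s6}

In this section $k=\kappa/\delta$, and $Y^0$ is the limit price of Theorem \ref{thmlim}.

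\subsection{The Kyle--Back bridge without a long-lived insider}

Let $L$ be Gaussian with variance $\Sigma_0$, and let the signals be exact. Then
$$v=\psi=a=R(s)=\frac{\Sigma_0}{1+s\Sigma_0},$$
which does not depend on $x$. The construction in Theorem \ref{thmEU} shows that $S^\delta$ is deterministic, so $(L,Y^\delta)$ is Gaussian. The affine strategies are therefore optimal among all strategies, and \eqref{pred} holds with
$$A(t)=E[Y(t+\delta)\mid\GC_t\vee\sigma(L)].$$
This is the predictive term of \cite{OS}, taken in the insiders' filtration.

Put $t_*=(T-\kappa^2\Sigma_0)^+$. For $t\in(t_*,T)$ we have $v(S^0(t))=(T-t)/\kappa^2$ and $dS^0=dt/(\kappa v)^2$. Inserting this into $dM=v\,\{(L-M)ds+dW\}$ yields the following result.

\begin{theorem}(Brownian bridge limit)
For a Gaussian value and exact signals, $Y^0=E[L]$ on $(0,t_*]$, and
$$dY^0(t)=\frac{L-Y^0(t)}{T-t}\,dt+\frac1\kappa\,d\tilde B(t),\qquad t_*<t<T,$$
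for a Brownian motion $\tilde B$ independent of $L$. If $\kappa^2\Sigma_0>T$, the bridge starts from $Y^0(0+)$, which has variance $\Sigma_0-T/\kappa^2$. If $\kappa^2\Sigma_0=T$, then $(L,Y^0)$ has the law of the value and the price in Kyle's continuous-time equilibrium \cite{K}.
\end{theorem}

\subsection{Gradual or immediate revelation}

By Theorem \ref{thmlim}, the limit price reveals $L$ before time $T$ exactly when $\int_0^\infty\bar a^2ds=\infty$, and in that case it does so immediately. We examine this condition in two cases.

Suppose first that $\mu$ has a density lying between two positive multiples of a log-concave function. By the Brascamp--Lieb inequality \cite{BL}, a probability density proportional to $e^{-s\ell^2/2}$ times a log-concave function has variance at most $1/s$. A factor bounded above and away from zero changes the variance by at most a constant factor (compare \cite[Section 4]{E}). Hence $\bar a\le\bar v\le C/s$, and $R$ is finite. For the uniform law on $[0,1]$ we have $\bar v\le\min(1/4,1/s)$, so $R(0)\le1/2$.

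Suppose next that the support of $\mu$ is not an interval, so that it has a gap of some length $2\rho>0$. For each $s$, the map $m(s,\cdot)$ is onto the interior of the convex hull of the support. Choose $x$ such that $m(s,x)$ is the midpoint of the gap. Then $v(s,x)\ge\rho^2$. So $\bar a$ is bounded away from zero, and $R\equiv\infty$. Together with Theorem \ref{thmfar}, this gives our last result.

\begin{theorem}(The role of gaps)
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\mu$ has a density between two positive multiples of a log-concave function, then $R(0)<\infty$ and $E[(L-Y^0(t))^2]>0$ for all $t\in(0,T)$. Moreover, $Y^0(t)=E[L]$ for $0<t\le T-\kappa^2R(0)$.
\item[(ii)] If the support of $\mu$ is not an interval, then $Y^0(t)=L$ for all $t\in(0,T]$, whatever $\kappa$ and $T$ are. In this case, for every $t>0$,
$$\lim_{\delta\to0}\ \lim_{T\to\infty}\Var Y^\delta(t)=0,\qquad\lim_{T\to\infty}\ \lim_{\delta\to0}\Var Y^\delta(t)=\Var L .$$
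\end{itemize}
\end{theorem}

\end{document}
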